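# ON THE CONVERGENCE REGIONS OF RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Classification and Limits of the Reduction to Almost Sure Convergence

Random functions on $\mathbb R^p$ may approximate a lower semicontinuous limit from below at some closed sets and not at others. We determine which families of closed sets arise in this way. The regions of convergence in probability are the common null sets of a compact set of finite measures. The regions at which every subsequence has an almost surely convergent subsequence are the common null sets of a larger, analytic set of measures with the same support. Every such pair occurs. In particular, no Borel condition on the region characterizes the subsequence principle in general. For $0<s<p$, the closed sets of zero $s$-dimensional Hausdorff measure are the regions in probability of some sequence, but are not the almost sure regions of any sequence.

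*Keywords:* continuous convergence, epi-convergence, subsequence principle, random closed sets, polar sets

*AMS Subject Classification:* 90C15, 60B10, 60D05, 28A05, 28A78

## 1. INTRODUCTION

An estimated objective function is often combined with many different constraint sets. For a given constraint set $X$, what matters is the quality of the estimate at $X$ and immediately around it. Vogel and Lachout [17] therefore study one-sided convergence of random functions at a closed *convergence region* $X$, both almost surely and in probability.

Statements in probability are usually reduced to almost sure ones by passing to subsequences. On the whole space this works (cf. [15, 17]). For general $X$, Lemma 4.1 of [17] gives one implication and Lemma 4.2 gives the converse under an additional hypothesis. An example with $X=\{0\}$ refutes the unrestricted converse.

Three questions remain. How widespread can this failure be? Can the hypothesis of Lemma 4.2 be sharpened to an exact condition of the same kind? Can one at least find some other sequence which converges almost surely at the same regions? Later work has developed convergence in distribution and its relation to convergence in probability [5, 6, 16]. To our knowledge it does not settle these questions.

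We answer them by considering all regions of a sequence at once. The only assumptions are joint measurability and lower semicontinuity of the limit. Theorems 3.1 and 4.1 describe exactly which pairs of families can occur as the regions in probability and the regions where the subsequence principle holds. Every admissible pair is realized by bounded smooth functions with limit zero.

For instance, convergence in probability may hold exactly at the closed Lebesgue null sets, while the subsequence principle holds exactly at the countable ones. For this sequence no Borel condition on $X$ is both necessary and sufficient for the principle. Theorem 5.1 answers the third question negatively, even if countably many sequences on arbitrary probability spaces are allowed.

Common null sets of families of measures are known as polar $\sigma$-ideals [4, 9]. Our passage from random sets to measures follows the idea of random selections [1], and Lemma 3.3 adapts the support theorem for Young measures (cf. [2]). Theorem 5.1 is close to the observation of Pemantle and Peres [13], based on [7, 10], that random trees with the same polar sets can have different Hausdorff measures. We give a direct proof for all $0<s<p$, using a thinning argument in the spirit of Mokobodzki [12].

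## 2. DESCRIPTION OF THE PROBLEM

A *model* consists of a complete probability space $[\Omega,\mathcal A,P]$ and jointly measurable functions $f_n:\mathbb R^p\times\Omega\to\overline{\mathbb R}$, $n\in\mathbb N_0$, such that $f_0(\cdot,\omega)$ is lower semicontinuous for almost all $\omega$.

Let $\mathcal F^d$ be the space of closed subsets of $\mathbb R^d$ with the topology of Kuratowski convergence. It is compact and metrizable, and the distance $d(z,F)\in[0,\infty]$ is jointly continuous in $z$ and $F$ [14, Chapter 4]. Upper limits of sets are taken in the sense of Kuratowski. We write $U_\varepsilon X$ for the open $\varepsilon$-neighborhood of $X$, $\overline U_\varepsilon X$ for its closure, and $\tilde X=X\times\mathbb R$.

The closed epigraphs $F_n(\omega)=\operatorname{clo}\operatorname{Epi}f_n(\cdot,\omega)$ are random elements of $\mathcal F^{p+1}$. We recall the notions of [17, Definition 3.10, Theorem 3.1, Definition 4.1].

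**Definition 2.1.** Let $X\in\mathcal F^p$. The sequence $(f_n)$ is a lower semicontinuous approximation to $f_0$ at $X$

i) *almost surely* if, with probability one, $\liminf_n f_n(x_n,\omega)\ge f_0(x,\omega)$ whenever $x_n\to x\in X$; equivalently,
$$\big(\limsup_n F_n\big)\cap\tilde X\subset F_0\quad\text{a.s.};\tag{2.1}$$

ii) *in probability* if, for all $\varepsilon>0$ and all compact $K\subset\mathbb R^{p+1}$,
$$\lim_{n,l\to\infty}P\Big\{\big(F_n\cap[\overline U_{1/l}X\times\mathbb R]\cap K\big)\setminus U_\varepsilon(F_0\cap\tilde X)\ne\emptyset\Big\}=0.\tag{2.2}$$

**Definition 2.2.** For a given model, $\mathcal R_{\rm as}$ and $\mathcal R_{\rm pr}$ are the families of all $X\in\mathcal F^p$ satisfying i) and ii), respectively. The family $\mathcal R_{\rm sub}$ consists of those $X$ for which every subsequence of $(f_n)$ contains a subsequence satisfying i).

By [17, Lemma 4.1],
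$$\mathcal R_{\rm as}\subset\mathcal R_{\rm sub}\subset\mathcal R_{\rm pr}.\tag{2.3}$$

Let $\mathcal M$ be the Polish space of finite Borel measures on $\mathbb R^p$ with the weak topology. A subset of a Polish space is *analytic* if it is a Borel image of a Borel set in a Polish space, and *coanalytic* if its complement is analytic. Every nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$ [8].

**Definition 2.3.** For $A\subset\mathcal M$ put
$$A^\perp=\{X\in\mathcal F^p:\ \mu(X)=0\ \text{ for all }\mu\in A\}.$$
By $\operatorname{supp}A$ we denote the complement of the largest open set which is null for all $\mu\in A$.

## 3. NECESSARY CONDITIONS FOR FAMILIES OF REGIONS

We first express each family through laws of pairs of random closed sets.

**Definition 3.1.** For a set $\Theta$ of probability laws on $\mathcal F^{p+1}\times\mathcal F^{p+1}$, let $\mathcal R(\Theta)$ be the family of all $X\in\mathcal F^p$ with
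$$\theta\{(F,F'):F\cap\tilde X\not\subset F'\}=0\quad\text{for all }\theta\in\Theta.$$

**Lemma 3.1.** If $\Theta$ is compact (analytic), then $\mathcal R(\Theta)=A^\perp$ for a nonempty compact (analytic) set $A\subset\mathcal M$.

*Proof.* For $j\in\mathbb N$ consider the compact set
$$\Gamma_j=\{(F,F',z):\ z=(x,t)\in F,\ |z|\le j,\ d(z,F')\ge1/j\}.$$
Consider all pairs $(\theta,\lambda)$, where $\theta$ is any probability law and $\lambda$ is a measure on $\Gamma_j$ whose $(F,F')$-marginal is at most $\theta$. These pairs form a compact set, because the inequality can be tested with nonnegative continuous functions.

Let $A_j$ be the set of $x$-marginals of those $\lambda$ which are paired with some $\theta\in\Theta$. Then $A_j$ is compact (analytic), and its members have mass at most one. Hence $A=\{0\}\cup\bigcup_j j^{-1}A_j$ is compact (analytic).

Fix $X$, and let $D_j$ be the $(F,F')$-projection of the compact set $\Gamma_j\cap\{x\in X\}$. Then $\{F\cap\tilde X\not\subset F'\}=\bigcup_jD_j$. If some $\mu\in A_j$ charges $X$, the corresponding $\theta$ charges $D_j$.

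Conversely, let $\theta(D_j)>0$ for some $\theta\in\Theta$. A measure can be lifted through a continuous surjection of compact metric spaces. Thus $\theta|_{D_j}$ is the marginal of a measure on $\Gamma_j\cap\{x\in X\}$, whose $x$-marginal belongs to $A_j$ and charges $X$. □

**Lemma 3.2.** Let $\Theta_{\rm pr}$ be the compact set of weak cluster points of the laws of $(F_n,F_0)$. Then $\mathcal R_{\rm pr}=\mathcal R(\Theta_{\rm pr})$.

*Proof.* Fix $X$. By compactness, $\Theta_{\rm pr}$ consists of the $(F,F')$-marginals of the subsequential limits in law $(F,F',F'')$ of $(F_n,F_0,F_0\cap\tilde X)$. The last two coordinates have a fixed joint law, so $F''=F'\cap\tilde X$ a.s.

The event in (2.2) says that $(F_n,F_0\cap\tilde X)$ belongs to
$$\mathcal E_l=\{(F,F''):\ \exists z\in F\cap K\text{ with } d(z,\tilde X)\le1/l,\ d(z,F'')\ge\varepsilon\}.$$
These sets are closed and decrease in $l$.

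Suppose that (2.2) fails. Then the probabilities exceed some $\gamma>0$ along sequences $n_k,l_k\to\infty$. Pass to a limit in law along $(n_k)$. By the portmanteau theorem, $(F,F'')\in\bigcap_l\mathcal E_l$ with probability at least $\gamma$. On this event, compactness of $K$ yields $z\in F\cap\tilde X$ with $z\notin F''$, hence $z\notin F'$. Thus $X\notin\mathcal R(\Theta_{\rm pr})$.

Conversely, let $F\cap\tilde X\not\subset F'$ with positive probability for some limit along $(n_k)$. Then there are $R,\varepsilon,\gamma>0$ such that, for every $l$, the open set
$$\{(F,F''):\ \exists z\in F\text{ with } |z|<R,\ d(z,\tilde X)<1/l,\ d(z,F'')>\varepsilon\}$$
has probability at least $\gamma$. It is contained in $\mathcal E_l$ for $K=\overline U_R\{0\}$. So, for every $l$, the probabilities in (2.2) have lower limit at least $\gamma$ along $(n_k)$, and (2.2) fails. □

Limits in law do not suffice for $\mathcal R_{\rm sub}$, so we use weak limits of hitting indicators. Let $\mathcal G$ be the family of open balls in $\mathbb R^{p+1}$ with rational centers and radii, and put
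$$I_n^G=\mathbf 1\{F_n\cap G\ne\emptyset\},\qquad I_n=(I_n^G)_{G\in\mathcal G}.$$
The space $L^2(\sigma(F_0,F_1,\dots))$ is separable. Its $[0,1]$-valued members therefore form a compact metrizable set $\mathbb B$ in the weak topology. Let $\Lambda\subset\mathbb B^{\mathcal G}$ be the compact set of cluster points of $(I_n)$. For $h\in\Lambda$ define the random closed set
$$S_h(\omega)=\mathbb R^{p+1}\setminus\bigcup\{G\in\mathcal G:h_G(\omega)=0\}.$$

**Lemma 3.3.** Let $I_n\to h$ along an infinite set $N\subset\mathbb N$. Then

i) $S_h\subset\limsup_{n\in N'}F_n$ a.s. for every infinite $N'\subset N$;

ii) equality holds a.s. for some infinite $N'\subset N$.

*Proof.* i) Let $E_{G,m}$ be the event that $F_n\cap G=\emptyset$ for all $n\in N'$ with $n\ge m$. Weak convergence gives $\mathbb E[h_G\mathbf 1_{E_{G,m}}]=0$, so $h_G=0$ a.s. on $E_{G,m}$. Every point outside the upper limit lies in a ball $G$ for which some $E_{G,m}$ occurs. Since there are only countably many pairs $(G,m)$, the assertion follows.

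ii) Along $N$ we have
$$P\{F_n\cap G\ne\emptyset,\ h_G=0\}\to\mathbb E[h_G\mathbf 1\{h_G=0\}]=0.$$
Enumerate $\mathcal G$. Choose $n_1<n_2<\dots$ in $N$ so that this probability is at most $2^{-k}$ for $n=n_k$ and the first $k$ balls. By the Borel–Cantelli lemma, almost surely every $G$ with $h_G=0$ meets only finitely many $F_{n_k}$. Being open, it misses their upper limit. □

**Lemma 3.4.** The set $\Theta_{\rm sub}$ of the laws of $(S_h,F_0)$, $h\in\Lambda$, is analytic, and $\mathcal R_{\rm sub}=\mathcal R(\Theta_{\rm sub})$. Moreover, every closed subset of the interior of a member of $\mathcal R_{\rm pr}$ belongs to $\mathcal R_{\rm sub}$.

*Proof.* Every subsequence of $(I_n)$ has a subsequence converging to a point of $\Lambda$, and every point of $\Lambda$ arises in this way. Hence the equality follows from Lemma 3.3 and (2.1).

For finite $J\subset\mathcal G$ and continuous $\varphi$ on $\mathcal F^{p+1}$,
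$$\mathbb E\Big[\varphi(F_0)\prod_{G\in J}\mathbf 1\{h_G=0\}\Big]=\lim_{k\to\infty}\mathbb E\Big[\varphi(F_0)\prod_{G\in J}(1-kh_G)^+\Big].$$
The right side is a pointwise limit of norm-continuous functions of $h$. The weak and norm Borel sets of a separable Hilbert space coincide. Consequently, the joint law of $(\mathbf 1\{h_G=0\})_{G\in\mathcal G}$ and $F_0$ is a Borel function of $h$. As $S_h$ is a fixed Borel function of these indicators, $\Theta_{\rm sub}$ is a Borel image of $\Lambda$.

Finally, let $X\subset\operatorname{int}X'$ with $X'\in\mathcal R_{\rm pr}$, and let $G\in\mathcal G$ satisfy $\overline G\subset X'\times\mathbb R$. Applying (2.2) to $X'$ with $K=\overline G$ gives
$$P\{F_n\cap G\ne\emptyset,\ d(\overline G,F_0)\ge\varepsilon\}\to0\quad\text{for all }\varepsilon>0.$$
Hence, for each $h\in\Lambda$, $h_G=0$ a.s. on $\{\overline G\cap F_0=\emptyset\}$. Every point of $\tilde X\setminus F_0$ lies in such a ball with $\overline G\cap F_0=\emptyset$. Therefore $S_h\cap\tilde X\subset F_0$ a.s. □

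**Theorem 3.1.** For every model there are a nonempty compact set $M\subset\mathcal M$ and an analytic set $A\subset\mathcal M$ with
$$M\subset A,\qquad\operatorname{supp}M=\operatorname{supp}A,\tag{3.1}$$
such that
$$\mathcal R_{\rm pr}=M^\perp,\qquad\mathcal R_{\rm sub}=A^\perp.\tag{3.2}$$

*Proof.* Lemmas 3.1, 3.2 and 3.4 give (3.2). By (2.3) we may replace $A$ with $A\cup M$.

A closed ball disjoint from $\operatorname{supp}M$ lies in the interior of a larger such ball, which belongs to $M^\perp$. By Lemma 3.4 the smaller ball belongs to $A^\perp$. Thus the supports coincide. □

Note that $M^\perp$ is a $G_\delta$ subset of $\mathcal F^p$. Indeed, for each $j$ the function $X\mapsto\max_{\mu\in M}\mu(X\cap\overline U_j\{0\})$ is upper semicontinuous, and $M^\perp$ is the common zero set of these functions.

## 4. RANDOM FUNCTIONS WITH PRESCRIBED REGIONS

We now show that Theorem 3.1 lists all the restrictions on the pair $(\mathcal R_{\rm sub},\mathcal R_{\rm pr})$.

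**Theorem 4.1.** Let $M\subset\mathcal M$ be nonempty and compact, let $A\subset\mathcal M$ be analytic, and assume (3.1). Then there is a model satisfying (3.2) in which

i) $f_0\equiv0$, and each $f_n(\cdot,\omega)$ is a $C^\infty$ function with values in $[-1,0]$;

ii) for every deterministic sequence $(x_n)$, almost surely $f_n(x_n,\cdot)=0$ for all large $n$.

*Proof.* If $\operatorname{supp}M=\emptyset$, take $f_n\equiv0$. Otherwise let $(\mu_i)$ be dense in $M$, and let $\mu_0$ be the probability measure proportional to $\sum_i2^{-i}\mu_i$. Then $\operatorname{supp}\mu_0=\operatorname{supp}M=\operatorname{supp}A$, and $\mu_0$ vanishes on every member of $M^\perp$.

Each $f_n$ will be a narrow dip near a random point $Y_n$. The measures of $M$ will appear as limit laws of $(Y_n)$. The measures of $A$ will appear as laws of points approached by values that $Y_n$ takes with small probability.

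*Step 1: random points.* Let $\mathbb S=\mathbb R^p\cup\{\infty\}$ be the one-point compactification. The law
$$\hat\mu=\frac{\mu+\delta_\infty}{1+\mu(\mathbb R^p)}$$
on $\mathbb S$ depends continuously on $\mu\in\mathcal M$. By the theorem of Blackwell and Dubins [3], one probability space carries random points $\sigma_\mu$ with laws $\hat\mu$, $\mu\in\mathcal M$, such that $\mu_k\to\mu$ implies $\sigma_{\mu_k}\to\sigma_\mu$ a.s.

Let $W_1,W_2,\dots$ be i.i.d. with law $\mu_0$, independent of the $\sigma_\mu$. Almost surely they are dense in $\operatorname{supp}A$. For each $X\in M^\perp$, almost surely none of them lies in $X$.

Choose a continuous surjection $a:\mathbb N^{\mathbb N}\to A$. For $v\in\mathbb N^k$ write $a(v)=a(v_1,\dots,v_k,1,1,\dots)$. Put $V(v)=\infty$ if $\sigma_{a(v)}=\infty$. Otherwise let $V(v)$ be the first $W_i$ with $|W_i-\sigma_{a(v)}|<1/k$, which exists a.s. Writing $\alpha|k=(\alpha_1,\dots,\alpha_k)$, we obtain
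$$V(\alpha|k)\to\sigma_{a(\alpha)}\quad\text{a.s., for every }\alpha\in\mathbb N^{\mathbb N}.\tag{4.1}$$

Let $\mathbb T=(\mathbb N\cup\{\infty\})^{\mathbb N}$, a compact metrizable space. The weights
$$w_k(\alpha)=\frac{2^{-k}}{\alpha_1\cdots\alpha_k},\qquad k\in\mathbb N,\quad 1/\infty=0,$$
are continuous on $\mathbb T$, and their sum is at most one.

Choose a sequence $(t_n)$ in the disjoint union $M\sqcup\mathbb T$ which has every point as a cluster point. If $t_n\in M$, put $Y_n=\sigma_{t_n}$. If $t_n\in\mathbb T$, let $\kappa_n$ be an $\mathbb N_0$-valued random variable with $P\{\kappa_n=k\}=w_k(t_n)$ for $k\ge1$, and put
$$Y_n=V(t_n|\kappa_n)\ \text{ if }\kappa_n\ge1,\qquad Y_n=\infty\ \text{ if }\kappa_n=0.$$
The $\kappa_n$ are independent of each other and of all previous variables.

*Step 2: the functions.* Let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Let $\eta_n$ be uniform on the unit ball and independent of everything else. On the completed probability space define $f_0\equiv0$ and
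$$f_n(x,\cdot)=-\psi\big(4^n(x-Y_n-2^{-n}\eta_n)\big),$$
with $f_n\equiv0$ if $Y_n=\infty$. Then i) holds. Also $P\{f_n(x,\cdot)\ne0\}\le2^{-np}$ for every $x$, which gives ii).

By Definition 2.1, a subsequence $(f_n)_{n\in N}$ converges almost surely at $X$ if and only if, almost surely, $(Y_n)_{n\in N}$ has no cluster point in $X$.

If $Y_n\to y$ along a subsequence, then, whatever the $\eta_n$, the epigraphs converge to
$$\big(\mathbb R^p\times[0,\infty)\big)\cup\big(\{y\}\times[-1,\infty)\big),$$
where the second part is omitted for $y=\infty$. So, by Lemma 3.2, $X\in\mathcal R_{\rm pr}$ if and only if every weak cluster point of the laws of $Y_n$ vanishes on $X$.

*Step 3: regions in probability.* Every subsequence contains one, indexed by $N$, along which $t_n$ converges to some $t\in M\sqcup\mathbb T$. Every $t$ occurs as such a limit.

If $t=\mu\in M$, then $Y_n\to\sigma_\mu$ a.s. along $N$, and the limit law is $\hat\mu$.

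Let $t=\alpha\in\mathbb T$, and put $J=\{k:\alpha_1,\dots,\alpha_k<\infty\}$. For $k\in J$ we have $t_n|k=\alpha|k$ for large $n\in N$. For $k\notin J$ we have $w_k(\alpha)=0$. Moreover, $\sum_k|w_k(t_n)-w_k(\alpha)|\to0$ by dominated convergence. Hence, along $N$,
$$P\{Y_n\notin Q\}\to0,\qquad\text{where }Q=\{\infty\}\cup\{V(\alpha|k):k\in J\},\tag{4.2}$$
and the laws of $Y_n$ converge in total variation to a mixture of $\delta_\infty$ and the laws of $V(\alpha|k)$, $k\in J$. This mixture vanishes on every $X\in M^\perp$, because the $W_i$ avoid $X$.

The two cases together give $\mathcal R_{\rm pr}=M^\perp$.

*Step 4: subsequences.* Let $X\in A^\perp$, and take $N$ and $t$ as in Step 3. If $t=\mu\in M$, the only cluster point is $\sigma_\mu$, which a.s. lies outside $X$.

If $t=\alpha\in\mathbb T$, then (4.2) and the Borel–Cantelli lemma give a further subsequence along which, almost surely, $Y_n\in Q$ eventually. For $\alpha\notin\mathbb N^{\mathbb N}$ the set $Q$ is finite. For $\alpha\in\mathbb N^{\mathbb N}$ its closure is $Q\cup\{\sigma_{a(\alpha)}\}$ by (4.1). In both cases the closure a.s. misses $X$. Thus $X\in\mathcal R_{\rm sub}$.

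Now let $X\notin A^\perp$. Choose $\alpha\in\mathbb N^{\mathbb N}$ with $a(\alpha)(X)>0$, and choose $N$ along which $t_n\to\alpha$. Let $N'\subset N$ be any infinite set. For fixed $k$, the events $\{\kappa_n=k\}$, $n\in N'$, are independent, and their probabilities tend to $w_k(\alpha)>0$. So almost surely $(Y_n)_{n\in N'}$ takes each value $V(\alpha|k)$ infinitely often.

By (4.1), $\sigma_{a(\alpha)}$ is a.s. a cluster point of $(Y_n)_{n\in N'}$. It lies in $X$ with positive probability. Thus $X\notin\mathcal R_{\rm sub}$. □

Since $f_n\le f_0\equiv0$, the upper semicontinuous and epi-upper approximations of [17] hold everywhere. These models therefore have the same regions for continuous convergence and for epi-convergence.

Property ii) implies the pointwise condition (5.3) of [17] at every point. Example 5.1 of [17] shows that this condition does not imply convergence in probability. Theorem 4.1 shows that it places no restriction at all on the pair $(\mathcal R_{\rm sub},\mathcal R_{\rm pr})$.

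**Example 4.1.** Let $0<s\le p$, and let $\mathcal H^s$ be the $s$-dimensional Hausdorff measure. There is a model with properties i) and ii) such that
$$\mathcal R_{\rm pr}=\{X\in\mathcal F^p:\mathcal H^s(X)=0\},\qquad\mathcal R_{\rm sub}=\{X\in\mathcal F^p:X\text{ is countable}\}.\tag{4.3}$$

Indeed, let $M_j$ be the compact set of measures on $\overline U_j\{0\}$ with mass at most one and $\mu(U_r\{x\})\le r^s$ for all $x$ and $r$. Put $M=\{0\}\cup\bigcup_jj^{-1}M_j$. Frostman's lemma [11, Theorem 8.8] says that a closed set has positive $\mathcal H^s$-measure exactly when it carries a nonzero compactly supported measure with this growth bound. So $M^\perp$ is the first family in (4.3).

Let $A$ be the $G_\delta$ set of atomless measures. Every uncountable closed set carries a nonzero atomless measure, so $A^\perp$ is the second family. Finally, $M\subset A$, and both supports equal $\mathbb R^p$. □

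For a fixed model, a condition built from countably many probabilities that depend measurably on $X$ defines a Borel family of regions. This applies to (2.2) and to the hypothesis of [17, Lemma 4.2], where $\varepsilon$ and $K$ may be restricted to countably many values. No condition of this kind can be exact.

**Corollary 4.1.** In the model of Example 4.1, $\mathcal R_{\rm sub}$ is complete coanalytic, and hence not Borel. For every Borel or analytic family $\mathcal C\subset\mathcal R_{\rm sub}$ there is a countable ordinal $\xi$ such that $\mathcal C$ contains no set of Cantor–Bendixson rank greater than $\xi$.

*Proof.* By Hurewicz's theorem, the countable closed subsets of $\mathbb R^p$ form a complete coanalytic family [8, Theorem 27.5]. The Cantor–Bendixson rank is a coanalytic rank on this family. It is therefore bounded below $\omega_1$ on every analytic subfamily [8, Theorems 34.10 and 35.23]. □

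The failure is just as complicated when the regions are single points.

**Example 4.2.** Let $D\subset\mathbb R^p$ be any coanalytic set, and let $\mu$ be the standard Gaussian measure. Take $M=\{\mu\}$ and $A=M\cup\{\delta_x:x\notin D\}$. In the resulting model, convergence in probability holds at every singleton, and $\{x\}\in\mathcal R_{\rm sub}$ exactly when $x\in D$. By Theorem 3.1, only coanalytic sets $D$ can occur in this way. □

## 5. REGIONS OF ALMOST SURE CONVERGENCE

It remains to ask whether the regions in probability of one model are always the almost sure regions of another.

**Proposition 5.1.** A family is $\mathcal R_{\rm as}$ for some model if and only if it equals
$$\{X\in\mathcal F^p:P\{Z\cap X\ne\emptyset\}=0\}$$
for some random compact set $Z\subset\mathbb R^p$. The class of these families is closed under countable intersections.

*Proof.* Given $Z$, take $f_0\equiv0$ and $f_n=-\mathbf 1_Z$. Given a model, let $Z_j$ be the projection to $\mathbb R^p$ of
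$$\{z\in\limsup_nF_n:\ |z|\le j,\ d(z,F_0)\ge1/j\}.$$
By (2.1), $X\in\mathcal R_{\rm as}$ exactly when each $Z_j$ a.s. misses $X$. Countably many random compact sets can be replaced with one by mixing their laws with positive weights. This also proves the last assertion. □

We shall test such families with a random Cantor set. Fix integers $b\ge3$ and $m_n\in\{2,\dots,b-1\}$, $n\in\mathbb N$, and let $\Xi=\{1,\dots,b\}^{\mathbb N}$. For each word $v$ of length $n-1$, choose $m_n$ of its $b$ one-letter extensions (its children) uniformly at random, independently for different words. Let $C\subset\Xi$ be the compact set of sequences all of whose nonempty initial words are chosen.

**Lemma 5.1.** For every closed $B\subset\Xi$, almost surely $C\cap B$ has no isolated point.

*Proof.* We use the following fact.

($*$) If finitely many independent events each have probability at most $1-c$, where $0<c\le1$, then exactly one of them occurs with probability at most $1-c/4$.

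This is clear if the probability that none occurs is at least $c/4$. Otherwise take the shortest initial group for which this probability is at most $1/2$. For that group it exceeds $c/2$, so for the remaining group it is below $1/2$. With probability at least $1/4$, both groups then contain an event that occurs. This proves ($*$).

For a word $v$, let $C_v$ consist of the sequences beginning with $v$ whose longer initial words are all chosen. Put
$$u_v=P\{|C_v\cap B|=1\}.$$
It suffices to prove that $u_v=0$ for all $v$. Call a child $w$ of $v$ *heavy* if $P\{C_w\cap B\ne\emptyset\}>1/2$.

If $v$ has two heavy children, both are chosen with probability at least $2^{-b}$. In that case $|C_v\cap B|\ge2$ with conditional probability at least $1/4$.

If $v$ has at most one heavy child, then with probability at least $2^{-b}$ no heavy child is chosen. In that case ($*$) shows that $|C_v\cap B|\ne1$ with conditional probability at least $1/8$.

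In both cases $u_v\le1-c_0$, where $c_0=2^{-b-3}$.

Now condition on the choices made at all words of length less than $n$, where $n>|v|$. The set $C_v\cap B$ is the disjoint union of the sets $C_w\cap B$ over the surviving extensions $w$ of $v$ of length $n$. If it is a singleton, exactly one of the independent events $\{|C_w\cap B|=1\}$ occurs. By ($*$), the conditional probability of $\{|C_v\cap B|=1\}$ is at most $1-c_0/4$ for every $n$. Lévy's zero-one law gives $u_v=0$. □

**Theorem 5.1.** Let $0<s<p$. Suppose that each of countably many models converges almost surely at every compact set of $\mathcal H^s$-measure zero. Then there is a compact set $X$ with $0<\mathcal H^s(X)<\infty$ at which all of them converge almost surely.

*Proof.* By Proposition 5.1, we may consider one random compact set $Z$ which a.s. misses each given compact $\mathcal H^s$-null set.

*Step 1: sets of positive measure.* Choose an integer $r$ with $2\le r^s\le r^p-1$, and put $b=r^p$. We choose $m_n\in\{2,b-1\}$ inductively so that $\Pi_n=m_1\cdots m_n$ satisfies
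$$r^{sn}\le\Pi_n\le b\,r^{sn}.\tag{5.1}$$
Take $m_n=2$ if this preserves the lower bound, and $m_n=b-1$ otherwise. In the first case the upper bound is preserved because $2\le r^s$. In the second case the lower bound is preserved because $b-1\ge r^s$, and $\Pi_{n-1}<r^{sn}/2$ gives the upper bound.

Let $\pi:\Xi\to[0,1]^p$ be the base-$r$ coding map. It maps cylinders of length $n$ onto the closed grid cubes of side $r^{-n}$. Every realization of $C$ meets exactly $\Pi_n$ such cylinders. Let $\nu$ be the probability measure on $C$ giving each of them mass $1/\Pi_n$.

A set of diameter $\delta\in[r^{-n-1},r^{-n})$ meets at most $3^p$ of the cubes. By (5.1), its $\nu\circ\pi^{-1}$-measure is at most $3^pr^s\delta^s$. The mass distribution principle gives $\mathcal H^s(\pi C)>0$. Covering with the cubes also gives
$$\mathcal H^s(\pi C')\le b\,p^{s/2}\,\nu(C')\tag{5.2}$$
for every relatively open and closed $C'\subset C$. In particular, $\mathcal H^s(\pi C)<\infty$.

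*Step 2: choice of $X$.* Let $B=\pi^{-1}(Z)$, and take $C$ independent of $Z$. The existence of an isolated point of $C\cap B$ is a Borel property of the pair $(C,B)$. By Lemma 5.1 and Fubini's theorem, we can fix a realization of $C$ such that $C\cap B$ almost surely has no isolated point.

Put $X=\pi C$ and
$$\gamma=P\{Z\cap X\ne\emptyset\}=P\{C\cap B\ne\emptyset\}.$$
We have to show that $\gamma=0$.

*Step 3: thinning.* Suppose that $\gamma>0$. We construct relatively open and closed sets $C=C^0\supset C^1\supset\cdots$ with
$$P\{C^i\cap B\ne\emptyset\}>\gamma/2,\qquad\nu(C^i)\le(2/3)^i.\tag{5.3}$$

Assume that $C^i$ is given. On the event $E=\{C^i\cap B\ne\emptyset\}$, the intersection a.s. has no isolated point and is therefore infinite. So the number $L_n$ of cylinders of length $n$ which meet it tends to infinity a.s. on $E$.

Keep each cylinder of length $n$ independently with probability $1/2$, and let $C'$ be the part of $C^i$ in the kept cylinders. The probability that $E$ occurs while $C'\cap B=\emptyset$ equals $\mathbb E[2^{-L_n}\mathbf 1_E]$, which tends to zero. Also $\nu(C')\to\nu(C^i)/2$ in probability, by the weak law of large numbers. For large $n$, some deterministic choice $C^{i+1}$ of $C'$ therefore satisfies (5.3) with $i+1$ in place of $i$.

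Let $C^\infty=\bigcap_iC^i$. By (5.2) and (5.3), the compact set $\pi C^\infty$ is $\mathcal H^s$-null. By compactness,
$$P\{Z\cap\pi C^\infty\ne\emptyset\}=\lim_iP\{C^i\cap B\ne\emptyset\}\ge\gamma/2.$$
This contradicts the assumption on $Z$. □

Thus, for $0<s<p$, the family $\mathcal R_{\rm pr}$ of Example 4.1 is not the family of common almost sure regions of any countable collection of models. Passing to subsequences, changing the probability space and changing the functions cannot produce one.

**Corollary 5.1.** Let $p\ge1$, and let $\mathfrak R_{\rm as}$, $\mathfrak R_{\rm pr}$, $\mathfrak R_{\rm sub}$ be the classes of all families which occur as $\mathcal R_{\rm as}$, $\mathcal R_{\rm pr}$, $\mathcal R_{\rm sub}$, respectively. Then
$$\mathfrak R_{\rm as}\subsetneq\mathfrak R_{\rm pr}\subsetneq\mathfrak R_{\rm sub}.$$

*Proof.* Apply Lemma 3.1 to the single law of $(\limsup_nF_n,F_0)$. It shows that $\mathcal R_{\rm as}=M^\perp$ for a compact $M$. The same holds for $\mathcal R_{\rm pr}$ by Theorem 3.1. Both inclusions now follow from Theorem 4.1 with $A=M$.

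The first inclusion is strict by Example 4.1 and Theorem 5.1. The second is strict by Corollary 4.1, because every member of $\mathfrak R_{\rm pr}$ is a $G_\delta$ family. □

Theorem 5.1 is sharp in two respects. First, it fails at both ends of the range of $s$. In Proposition 5.1, take for $Z$ a ball of unbounded random radius if $s=0$, and a Gaussian random point if $s=p$.

Second, its conclusion cannot be strengthened to give a region of dimension greater than $s$. By Lyons' theorem [10], in the Euclidean form of [13, Theorems 3.1 and 4.2], dyadic fractal percolation with retention probability $2^{-s}$ a.s. misses a closed subset of the unit cube exactly when that subset has zero $s$-dimensional Riesz capacity. Placing such a random set in every cube of the integer grid gives a model whose almost sure regions include all closed $\mathcal H^s$-null sets and all have Hausdorff dimension at most $s$.

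We have classified $\mathcal R_{\rm as}$ on its own and the pair $(\mathcal R_{\rm sub},\mathcal R_{\rm pr})$ jointly. We do not determine which triples occur in a single model.
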